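# On the Asymptotic Normality of Estimates of General Functionals and Its Price in Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several estimates of functionals are known to fluctuate around their means at the parametric rate, whatever the dimension and however rough the distribution. We determine when such estimates exist and what they cost in bias. Among estimates that read the data to finite precision, the least worst-case asymptotic variance for a consistently estimable functional equals its squared Fisher–Rao Lipschitz constant. A functional with a second order expansion has a consistent estimate that is asymptotically linear around its mean at every distribution if and only if its influence function is consistently estimable. No rate of convergence is needed. Finally, any estimate whose error at sample size $k$ is locally uniformly of order $k^{-a}$, $0<a<1/2$, can be converted into one with root-$n$ normal fluctuations and with bias of any order above $n^{-a/(2-2a)}$. For each $a$ this is best possible.

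**Keywords:** nonparametric estimation, regression functional, central limit theorem, bias–variance trade-off, subsampling

## 1. Introduction

This paper asks when the whole difficulty of estimating a functional can be moved into the bias, so that the random part of the estimate behaves as in a parametric problem. We show that this requires no special structure of the functional or of the estimate, and we find the exact worst-case price.

Let $m(x)=\mathbb E\{Y\mid X=x\}$ be a regression function. The minimum mean squared error is
$$L^*=\mathbb E\{Y^2\}-S^*,\qquad\text{where}\quad S^*=\mathbb E\{m(X)^2\}.$$
Minimum risks can be estimated consistently for all distributions, but the convergence can be arbitrarily slow (Antos et al., 1999; Devroye et al., 2003). Nevertheless, Györfi and Walk (2015) proved that a partitioning estimate of $S^*$, centered at its mean, is root-$n$ normal, with a variance that involves neither the dimension nor the smoothness of $m$.

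Similar theorems, with the bias subtracted, hold for a nearest neighbor estimate of $S^*$ (Devroye et al., 2018), matching estimates (Abadie and Imbens, 2006), empirical transportation costs (del Barrio and Loubes, 2019) and Chatterjee's correlation (Lin and Han, 2022). Each of them exploits the form of one particular statistic.

The general theory of efficient estimation centers at the functional itself. It therefore needs a no-bias condition (Klaassen, 1987), usually secured by estimating the nuisance functions faster than $n^{-1/4}$ (Chernozhukov et al., 2018). Such conditions cannot be met universally (Ritov and Bickel, 1990). For a related obstruction to universal tests of feature selection see Sutherland (2026).

Three questions remain. Which functionals have a consistent estimate with variance $O(1/n)$? When can the random part be made normal, with the efficient variance, at every distribution? How much bias must be accepted in return? Theorem 1 answers the first question, Theorem 2 answers the second for functionals with a second order expansion, and Theorems 3 and 4 give matching bounds for the third.

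## 2. Three Estimates and a Lower Bound

Let $Z_1,Z_2,\dots$ be i.i.d. with distribution $P$, and let $P_n$ be the empirical distribution of the first $n$. Write $Pu=\int u\,dP$. If $P,Q$ have densities $p,q$ with respect to a common measure, put
$$\kappa(P,Q)=2\arccos\int\sqrt{pq},\qquad \Delta(P,Q)=\int\frac{(p-q)^2}{p+q},\qquad D(Q\|P)=\int q\log\frac qp .$$
Thus $\kappa$ is the Fisher–Rao distance, and $\Delta$ lies between $\int(\sqrt p-\sqrt q)^2$ and twice this quantity.

In Theorems 1 and 2 an observation is an infinite sequence of binary digits, and $\mathcal P$ is the set of all its distributions. Vectors are coded by interleaving the digits of their coordinates. In these two theorems an *estimate* reads, for each $n$, a fixed finite number of digits of each observation. Dyadic partitioning estimates with rounded responses are of this kind, and so is, up to an arbitrarily small error, any continuous statistic on a cube.

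A *cell of level $r$* is obtained by fixing the first $r$ digits. The set $\mathcal P$ is compact for the convergence of all cell probabilities. Consistency means convergence in probability at each $P$, without uniformity.

**Theorem 1** *Let $\theta:\mathcal P\to\mathbb R$ have a consistent estimate, and put*
$$\Lambda=\sup_{P\ne Q}\frac{|\theta(P)-\theta(Q)|}{\kappa(P,Q)} .$$
*Every consistent estimate $T_n$ satisfies $\liminf_n\sup_P n\operatorname{Var}_P(T_n)\ge\Lambda^2$. If $\Lambda<\infty$, then there is a consistent estimate with*
$$\lim_{n\to\infty}\sup_{P}n\operatorname{Var}_P(T_n)=\Lambda^2 .$$

So the Cramér–Rao inequality is the only obstruction to a parametric variance.

Next let $\mathcal M\subset\mathcal P$ be closed, for instance $\mathcal M=\mathcal P$. Consider a functional $\theta(P)=Pf_P$, where, for a constant $M$ and all $P,Q\in\mathcal M$,
$$|f_P|\le M\qquad\text{and}\qquad |Q(f_P-f_Q)|+Q(f_P-f_Q)^2\le M\Delta(P,Q).\tag{1}$$
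This is a von Mises expansion with a second order remainder. It imposes no smoothness on the distributions. For $\mathcal M=\mathcal P$, the efficient influence function is $f_P-\theta(P)$.

**Theorem 2** *Under (1) the following are equivalent.*

*(i) There are estimates $\hat f_n(z)$, reading finitely many digits of $z$ as well, such that $P|\hat f_n-f_P|\to0$ in probability for every $P\in\mathcal M$.*

*(ii) There are estimates $T_n$ such that, for every $P\in\mathcal M$, we have $\mathbb E_PT_n\to\theta(P)$ and*
$$n\operatorname{Var}_P(T_n-P_nf_P)\to0.\tag{2}$$

*In this case, for every $P\in\mathcal M$,*
$$\sqrt n\,(T_n-\mathbb E_PT_n)\stackrel{\mathcal D}{\to}N\big(0,\operatorname{Var}_P f_P(Z_1)\big).$$
*Moreover, $T_n$ can be chosen so that changing one observation changes it by at most $c/n$, where $c$ depends only on $M$.*

The usual splitting estimate does not prove this. Its conditional bias $P\hat f_n-\theta(P)$ is random, and consistency alone does not control its fluctuations at the scale $n^{-1/2}$.

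For $S^*$ with $|Y|\le1$, take $f_P(x,y)=2ym_P(x)-m_P(x)^2$ with $|m_P|\le1$, and put $u=m_Q-m_P$. Then $Q(f_Q-f_P)=Qu^2$ and $|f_P-f_Q|\le4|u|$. By the Cauchy–Schwarz inequality,
$$(P+Q)u^2=(Q-P)\big[u\,(2y-m_P-m_Q)\big]\le4\sqrt{\Delta(P,Q)\,(P+Q)u^2}.$$
Hence (1) holds, and the partitioning regression estimate gives (i). Per observation, the resulting variance is smaller by $\operatorname{Var}(m(X)^2)$ than that of Györfi and Walk (2015), who however allow unbounded $Y$.

The same computation covers the increase of $L^*$ when features are dropped and the expected conditional covariance. It also covers the average treatment effect with propensity in a fixed interval $[\pi_0,1-\pi_0]$, $\pi_0>0$.

We turn to the bias. From now on the sample space is any standard Borel space, and statistics are arbitrary measurable functions. Let $\hat\theta_k$ be a *pilot* statistic of $k$ observations with values in $[-2,2]$. Fix $\rho>0$ and put $\beta=n\rho$.

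For $A\subset\{1,\dots,n\}$, let $U(A)$ be the lower median of the values of $\hat\theta_k$ on all ordered $k$-tuples of distinct indices from $A$. Put $U(A)=0$ if $|A|<k$. Let $\mathbf A$ and $\mathbf B$ be independent random sets, independent of the data, which contain each index independently with probability $1/2$ and $2/3$, respectively. For a set function $V$ define
$$\mathcal S(V)=-\frac1\beta\log\mathbb E_{\mathbf A}\left\{\frac1{\mathbb E_{\mathbf B}\,e^{\beta V(\mathbf A\cap\mathbf B)}}\right\}.\tag{3}$$
Write $[x]_w$ for the truncation of $x$ to $[-w,w]$. Let $W=c_1\rho$, where $c_1$ is a universal constant fixed in Section 5. The estimate is
$$T_n=\sup\{\tau:\ \mathcal S([U-\tau]_W)\ge0\}.\tag{4}$$
It uses only the pilot and $\rho$. No influence function has to be known or estimated.

**Theorem 3** *There is a universal constant $C$ with the following property. Let*
$$\max\{k^{-1/2},\rho^2\}\le\varepsilon\le\rho\le1/C,\qquad n\ge Ck^2\rho^2,\qquad n\rho^2\ge\log n.\tag{5}$$
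*Suppose that $Pe^{f^2}\le2$ and*
$$Q^k\{|\hat\theta_k-Qf|>\varepsilon\}\le1/8\quad\text{whenever}\quad D(Q\|P)\le C\rho^2.\tag{6}$$
*Then the estimate (4) satisfies*
$$|\mathbb E_PT_n-Pf|\le C\varepsilon\qquad\text{and}\qquad n\operatorname{Var}_P(T_n-P_nf)\le C\varepsilon/\rho .$$

Here $Q\mapsto Qf$ is the tangent to the functional at $P$, and $\varepsilon$ bounds the error of the pilot plus that of the tangent on a small ball. Some local uniformity is to be expected. If $T_n-P_nf$ has variance $o(1/n)$ throughout the ball, then by the Cramér–Rao inequality its mean varies there by $o(\rho)$.

Suppose that the pilots satisfy the inequality in (6) with $\varepsilon_k\asymp k^{-a}$, $0<a<1/2$, on balls $D(Q\|P)\le\gamma_k$ with $\gamma_k/\varepsilon_k^2\to\infty$. Take any $k=k_n\to\infty$ with
$$k\varepsilon_k=o(\sqrt n),\tag{7}$$
and let $\rho/\varepsilon_k\to\infty$ slowly enough. Then (5) and (6) hold for large $n$. Thus $\sqrt n(T_n-\mathbb E_PT_n)$ is asymptotically $N(0,\operatorname{Var}_Pf(Z_1))$, and the bias is $O(\varepsilon_k)$. Every order of bias above $n^{-a/(2-2a)}$ is obtained in this way.

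Plain averaging over subsamples would not suffice. If the pilot is a Gaussian sample mean rounded to a grid of mesh $\varepsilon\gg k^{-1/2}$, then at a rounding boundary the average has variance of order at least $k\varepsilon^2/n$.

To see that (7) is sharp, let $0<s\le1$, and let $m$ range over the functions $[0,1]^d\to[-1,1]$ with $|m(x)-m(x')|\le\|x-x'\|^s$. We estimate $S^*=\int m^2$ in two models:

* In the *regression model*, $Z=(X,Y)$, where $X$ is uniform and $Y\in\{-1,1\}$ has regression function $m$.
* In the *white noise model*, $dZ=m\,dx+dB$, where $B$ is a Brownian sheet.

**Theorem 4** *In either model let $T_n$ be any estimate of $S^*$, and let $b_n$ be the supremum of its absolute bias over the class. Below, $c>0$ depends only on $s$ and $d$.*

*(a) If $\operatorname{Var}_P(T_n)\le v$ on the class, where $v\ge1/n$, then $b_n\ge c\,(n^2v)^{-2s/d}$.*

*(b) If (2) holds uniformly on the class for some functions $f_P$ with $\operatorname{Var}_Pf_P(Z_1)\le9S^*$, then $n^{2s/d}b_n\to\infty$.*

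*(c) In the white noise model let $d>4s$, $a=4s/(4s+d)$ and $f_P(Z)=2\int m\,dZ-S^*$. There are statistics $\hat\theta_k$, $k\ge2$, such that $Q^k\{|\hat\theta_k-Qf_P|>k^{-a}/c\}\le1/8$ for all $P$ in the class and all $Q$ with $D(Q\|P)\le k^{-a}$.*

After rescaling and truncation, the pilots in (c) are admissible in Theorem 3. We have $a/(2-2a)=2s/d$, and every $a\in(0,1/2)$ occurs. By (b), for no such $a$ can the $o$ in (7) be replaced by $O$, whatever construction is used.

Part (a) shows that the property found by Györfi and Walk (2015) has a cost even when the distribution of $X$ is known. For Lipschitz $m$, no estimate with variance $O(1/n)$ improves on the bias $n^{-2/d}$ of nearest neighbor estimates (cf. Liitiäinen et al., 2010).

The estimates in Theorems 1–3 are not meant to be computationally practical, and they yield confidence intervals for their means, not for the functional. The four theorems are proved in the next four sections, and two lemmas are given at the end. We use standard entropy and concentration inequalities, for which see Boucheron et al. (2013).

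## 3. Proof of Theorem 1

Let $\kappa_r$ and $\Delta_r$ denote $\kappa$ and $\Delta$ computed from the probabilities of the cells of level $r$. They are continuous on $\mathcal P^2$. By data processing and martingale convergence they increase to $\kappa$ and $\Delta$.

Suppose that $T_n$ reads $r$ digits and $\sup_Pn\operatorname{Var}_P(T_n)\le v<\infty$. Join the square roots of the cell probability vectors of $P$ and $Q$ by an arc of a great circle. Parametrized by $\kappa_r$-length, this family has Fisher information one. The Cramér–Rao inequality gives
$$|\mathbb E_PT_n-\mathbb E_QT_n|\le\sqrt v\,\kappa_r(P,Q)\le\sqrt v\,\kappa(P,Q).$$
If the variance bound holds along a subsequence, then consistency implies $\mathbb E_PT_n\to\theta(P)$ along it, for every $P$. Hence $v\ge\Lambda^2$.

Now let $\Lambda<\infty$. The construction is a McShane extension that preserves continuity in a weaker topology (cf. Matoušková, 2000). Since $\theta$ is bounded, it has uniformly bounded consistent estimates. Their means $\theta_j(P)$ are continuous in $P$ and converge to $\theta(P)$. Put
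$$\delta_j(P)=\sup_{l\ge j}|\theta_l(P)-\theta_j(P)| .$$
This function is lower semicontinuous, tends to zero at each $P$, and dominates $|\theta_j-\theta|$. Therefore
$$\theta_j(R)-\delta_j(R)\le\theta_j(P)+\delta_j(P)+\Lambda\kappa(R,P)\qquad\text{for all }P,R.$$
By Lemma 5 there is $r=r_j$ such that
$$\theta_j(R)-\delta_j(R)\le\theta_j(P)+\delta_j(P)+\Lambda\kappa_r(R,P)+1/j\qquad\text{for all }P,R.\tag{8}$$
Define
$$G_j(P)=\sup_R\{\theta_j(R)-\delta_j(R)-\Lambda\kappa_r(R,P)\}.$$
By (8) and the choice $R=P$, we have $|G_j-\theta_j|\le\delta_j+1/j$. So $G_j\to\theta$ pointwise. Moreover, $G_j$ is a function of the vector $q$ of cell probabilities of level $r$, and it is $\Lambda$-Lipschitz for $\kappa_r$.

Let $\xi$ be a random probability vector with a smooth density compactly supported in the interior of the simplex. Put
$$\tilde G_j(q)=\mathbb E\,G_j((1-\eta)q+\eta\xi),$$
with $\eta>0$ so small that $|\tilde G_j-G_j|\le1/j$. This function is smooth on the closed simplex. It is still $\Lambda$-Lipschitz, because mixing with a fixed vector is a Markov kernel and so does not increase $\kappa_r$.

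Let $\sigma_j^2(q)$ be the variance of $\partial_a\tilde G_j(q)$ when the cell $a$ has distribution $q$. For interior $q$, move in the direction $\dot q_a=q_a(\partial_a\tilde G_j-\sum_bq_b\partial_b\tilde G_j)$. The speed is $\sigma_j(q)$ and the derivative of $\tilde G_j$ is $\sigma_j^2(q)$. Hence $\sigma_j(q)\le\Lambda$, and by continuity this holds on the boundary too.

For fixed $j$, Taylor's formula gives, uniformly in $P$,
$$\mathbb E_P\tilde G_j(P_n)=\tilde G_j(P)+O(1/n),\qquad n\operatorname{Var}_P\tilde G_j(P_n)\le\Lambda^2+O(n^{-1/2}).$$
Thus $T_n=\tilde G_{j_n}(P_n)$ has the required properties if $j_n\to\infty$ slowly enough. ∎

## 4. Proof of Theorem 2

In this section $c$ denotes constants that depend only on $M$.

**Proof that (i) implies (ii).** From $q\le2p+2(\sqrt q-\sqrt p)^2$ and the Cauchy–Schwarz inequality,
$$Qu^2\le2Pu^2+2\|u\|_\infty^2\Delta(P,Q),\qquad |(Q-P)u|\le\Delta(P,Q)+(P+Q)u^2.\tag{9}$$
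If $u$ is constant on the cells of level $r$, then $\Delta$ may be replaced by $\Delta_r$.

Put $N_Q(u)=|Qu|+Qu^2$. Then $N_Q(u+u')\le2N_Q(u)+2N_Q(u')$, and (9) gives
$$N_Q(u)\le c\{N_P(u)+\Delta(P,Q)\}\qquad\text{if }|u|\le2M.$$
We also have $\Delta(P,R)\le4\Delta(P,Q)+4\Delta(R,Q)$.

Truncate $\hat f_j$ to $[-M,M]$, and put
$$g_{j,P}(z)=\mathbb E_P\hat f_j(z),\qquad \delta_j(P)=\sup_{l\ge j}P|g_{l,P}-g_{j,P}| .$$
Again $\delta_j$ is lower semicontinuous, and $P|g_{j,P}-f_P|\le\delta_j(P)\to0$ for $P\in\mathcal M$.

Let $P,R\in\mathcal M$ and $Q\in\mathcal P$. Apply the preceding inequalities and (1) to the three terms of
$$g_{j,R}-g_{j,P}=(g_{j,R}-f_R)+(f_R-f_P)+(f_P-g_{j,P}).$$
With a constant $C_0\ge1$ depending only on $M$, this gives
$$N_Q(g_{j,R}-g_{j,P})\le C_0\{\delta_j(R)+\Delta(R,Q)+\delta_j(P)+\Delta(P,Q)\}.$$
The left side is continuous on the compact set $\mathcal M^2\times\mathcal P$. By Lemma 5 there is $r=r_j$, which we take at least as large as the number of digits read by $\hat f_j$, such that on this set
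$$N_Q(g_{j,R}-g_{j,P})\le C_0\{e(R,Q)+e(P,Q)\}+1/j,\tag{10}$$
where $e(R,Q)=\delta_j(R)+\Delta_r(R,Q)$.

Let $j=j_n\to\infty$ so slowly that $2^r/n\to0$. The estimate is
$$T_n=\max_{R\in\mathcal M}\{P_ng_{j,R}-2C_0\,e(R,P_n)\}.\tag{11}$$
By upper semicontinuity the maximum is attained. Choose a maximizer $R^*$ as a function of the cell counts.

Fix $P\in\mathcal M$, and put
$$u=g_{j,R^*}-g_{j,P},\qquad V_n=T_n-P_ng_{j,P},\qquad \zeta=e(P,P_n)+1/j+2^r/n .$$
Comparison with the chi-square statistic gives $\mathbb E\Delta_r(P,P_n)\le2^r/n$. Hence $\mathbb E\zeta\to0$. The choice $R=P$ in (11), together with (10), yields
$$-2C_0e(P,P_n)\le V_n\le C_0e(P,P_n)+1/j-C_0e(R^*,P_n).$$
Using (10) once more, we obtain
$$|V_n|+e(R^*,P_n)+P_nu^2\le c\zeta.\tag{12}$$
In particular $\mathbb E_PT_n\to\theta(P)$. Since $P(g_{j,P}-f_P)^2\to0$, it remains to show that $n\operatorname{Var}(V_n)\to0$. As in del Barrio and Loubes (2019), we use the Efron–Stein inequality for this linearization.

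On a cell of level $r$ with $R^*$-mass $p$ and empirical mass $q$, define
$$w=\sup\left\{\frac{|t-p|}{t+p}:\ t>0,\ |t-q|\le\frac1n\right\}\le1.$$
The derivative of $t\mapsto(t-p)/(t+p)$ lies in $[0,1/(2t)]$. It follows that $w\le|q-p|/(q+p)+1/(nq)$ if $nq\ge2$. For $nq=1$ this bound is trivial. Therefore
$$P_nw^2\le2\Delta_r(R^*,P_n)+2\cdot2^r/n\le c\zeta .$$
By (9) and (12), also $P(u^2+w^2)\le c\zeta$.

Let $V_n^{(i)}$ be $V_n$ with $Z_i$ replaced by an independent copy $Z_i'$. The derivative of $t\mapsto(t-p)^2/(t+p)$ is at most $3|t-p|/(t+p)$ in absolute value. Using the candidate $R^*$ for the modified sample, we get
$$V_n-V_n^{(i)}\le\frac1n\Big\{|u(Z_i)|+|u(Z_i')|+6C_0\big(w(Z_i)+w(Z_i')\big)\Big\}.$$
Consequently
$$n\operatorname{Var}(V_n)\le n\sum_{i=1}^n\mathbb E(V_n-V_n^{(i)})_+^2\le c\,\mathbb E\{(P_n+P)(u^2+w^2)\}\le c\,\mathbb E\zeta\to0 .$$
This proves (2), and the asymptotic normality follows from that of $P_nf_P$. Each function in the maximum (11) changes by at most $(2M+12C_0)/n$ when one observation is changed, and so does $T_n$.

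**Proof that (ii) implies (i).** Averaging over permutations, we may assume that $T_k$ is symmetric. Put
$$u_k(z,P)=k\{\mathbb E_PT_k(z,Z_2,\dots,Z_k)-\mathbb E_PT_k\}.$$
The Hájek projection of $T_k-P_kf_P$ shows that
$$P\big(u_k(\cdot,P)-f_P+\theta(P)\big)^2\le k\operatorname{Var}_P(T_k-P_kf_P)\to0.$$
Thus $h_k(\cdot,P)=u_k(\cdot,P)+\mathbb E_PT_k$ converges to $f_P$ in $L_2(P)$.

For fixed $k$, the function $h_k(z,P)$ reads finitely many digits of $z$ and is a polynomial in finitely many cell probabilities. Hence
$$\sup_P\mathbb E_P\|h_k(\cdot,P_n)-h_k(\cdot,P)\|_\infty\to0\qquad(n\to\infty).$$
So $\hat f_n=h_{k_n}(\cdot,P_n)$ satisfies (i) if $k_n\to\infty$ slowly enough. ∎

## 5. Proof of Theorem 3

The operator (3) is a soft maximum followed by a soft minimum. It is an analogue, for subsamples, of the regularization of Lasry and Lions (1986). It is monotone, and $\mathcal S(V+t)=\mathcal S(V)+t$ for constants $t$. In particular $|T_n|\le2$.

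Put $\theta=Pf\in[-1,1]$, $\psi=f-\theta$, and
$$V^0(A)=\frac3n\sum_{i\in A}\psi(Z_i).$$
Inside probabilities and expectations, set functions are evaluated at $\mathbf A\cap\mathbf B$. Then $V^0$ is an average of independent centered sub-Gaussian variables. So there is a universal $c_0\ge1$ with
$$\mathbb Ee^{tV^0}\le e^{c_0t^2/n}\qquad(t\in\mathbb R).\tag{13}$$
We take $c_1=1000c_0$ and $C\ge128c_1^2$. Below, $c$ denotes universal constants that do not depend on $C$.

Introduce the notation
$$K=\frac{nW^2}{16c_0},\qquad \varepsilon'=13\varepsilon+W^2,\qquad V=V^0+[U-\theta-V^0]_{\varepsilon'} .$$
By (5) we have $n\ge Ck$, $W\le1/4$, $\varepsilon'\le c\varepsilon$ and $\varepsilon'\le14\rho\le W/16$. Let
$$G=\{|V^0|\le W/2,\ |U-\theta-V^0|\le\varepsilon'\}.$$
We show that
$$\mathbb P\{G^c\}\le5e^{-K},\tag{14}$$
$$|\mathbb E\mathcal S(V)|\le c\varepsilon,\qquad n\operatorname{Var}(\mathcal S(V)-P_n\psi)\le c\varepsilon/\rho,\tag{15}$$
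$$\mathbb E(T_n-\theta-\mathcal S(V))^2\le c/n^2.\tag{16}$$
Since $1/n\le\rho^2\le\varepsilon$, the theorem follows from (15) and (16).

**Proof of (14).** Put $l=|\mathbf A\cap\mathbf B|$. By (13) and Hoeffding's inequality, with probability at least $1-4e^{-K}$ we have $|V^0|\le W/2$ and $|3l/n-1|\le W$. Then $l\ge n/4$, and $V^0$ differs by at most $W^2$ from the average of $\psi$ over $\mathbf A\cap\mathbf B$. It therefore suffices to show, for each fixed $l\ge n/4$, that the event
$$E=\{|U(\{1,\dots,l\})-P_lf|>13\varepsilon\}$$
has probability at most $e^{-K}$.

Suppose not. Let $R$ be the conditional distribution of $(Z_1,\dots,Z_l)$ given $E$. It is exchangeable, and $D(R\|P^l)\le K$.

The entropy inequality gives
$$Qf^2\le D(Q\|P)+\log2\le2\qquad\text{whenever }D(Q\|P)\le1.$$
This applies to all $Q$ in (6). It also applies to the one-dimensional marginal of $R$, whose divergence from $P$ is at most $K/l\le1$.

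Under $R$, the first $k$ observations are distributed as a random ordered $k$-tuple from the sample. By the definition of the median,
$$R\{|\hat\theta_k-P_lf|>13\varepsilon\}\ge1/2.$$
The variance bound for sampling without replacement gives $\mathbb E_R(P_kf-P_lf)^2\le2/k\le2\varepsilon^2$. So the event $E'=\{|\hat\theta_k-P_kf|>7\varepsilon\}$ satisfies
$$R(E')\ge\tfrac12-\tfrac1{18}.$$
On the other hand, (6) and Chebyshev's inequality give $Q^k(E')\le\frac18+\frac1{18}$ whenever $D(Q\|P)\le C\rho^2$.

Let $Q$ be the random distribution of Lemma 6. By Markov's inequality, $D(Q\|P)>C\rho^2$ has probability at most $c_1^2/C\le1/8$. By Pinsker's inequality and (5),
$$|R(E')-\mathbb EQ^k(E')|\le\sqrt{2k^2K/l^2}\le\sqrt{2c_1^2/C}\le1/8 .$$
Hence $R(E')\le\frac38+\frac1{18}<\frac12-\frac1{18}$, a contradiction.

**Proof of (15).** Fix the data. Put $F(A)=\mathbb E_{\mathbf B}e^{\beta V(A\cap\mathbf B)}$, and define a probability distribution on the subsets of $\{1,\dots,n\}$ by
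$$\Gamma(A)=2^{-n}e^{\beta\mathcal S(V)}/F(A).$$
Let $\gamma_i=\sum_{A\not\ni i}\Gamma(A)$. Two observations are the key.

First, $i\notin\mathbf B$ has probability $1/3$, so $F(A)\ge F(A\setminus\{i\})/3$. Hence $1-\gamma_i\le3\gamma_i$, that is, $\gamma_i\ge1/4$.

Second, $V(A)$ depends only on the observations with indices in $A$. Hence
$$\mathcal S(V)-\frac1\beta\log\gamma_i=-\frac1\beta\log\sum_{A\not\ni i}\frac{2^{-n}}{F(A)}$$
does not depend on $Z_i$.

The same holds for the objects $\Gamma^0$ and $\gamma_i^0$ built from $V^0$. Since $V^0$ is additive, $\Gamma^0$ is a product distribution. Because $|V-V^0|\le\varepsilon'$ on all sets,
$$|\mathcal S(V)-\mathcal S(V^0)|\le\varepsilon'\qquad\text{and}\qquad\Gamma\le e^{2\beta\varepsilon'}\Gamma^0.$$
Now apply, in turn, the Efron–Stein inequality, the bounds $\gamma_i,\gamma_i^0\ge1/4$, and Pinsker's inequality together with the superadditivity of divergence from a product distribution:
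$$\begin{aligned}\operatorname{Var}(\mathcal S(V)-\mathcal S(V^0))&\le\frac1{\beta^2}\,\mathbb E\sum_i(\log\gamma_i-\log\gamma_i^0)^2\\&\le\frac{16}{\beta^2}\,\mathbb E\sum_i(\gamma_i-\gamma_i^0)^2\\&\le\frac8{\beta^2}\,\mathbb ED(\Gamma\|\Gamma^0)\ \le\ \frac{16\varepsilon'}{n\rho}.\end{aligned}$$

A direct computation gives
$$\mathcal S(V^0)=\frac1{n\rho}\sum_{i=1}^nh(3\rho\psi(Z_i)),\qquad h(x)=\log\frac{1+2e^x}{2+e^x}.$$
The function $h$ is smooth and odd, with $h'(0)=1/3$ and $|h|\le\log2$. Thus $|h(x)-x/3|\le c|x|^3$, and
$$\mathcal S(V^0)=P_n\psi+P_nu,\qquad\text{where }|u|\le c\rho^2|\psi|^3 .$$
The last average has mean $O(\rho^2)$ and variance $O(\rho^4/n)$. Since $\rho^2\le\varepsilon$, this proves (15).

**Proof of (16).** For $|\tau|\le W/4$, let $V_\tau$ be the projection of $U-\theta$ onto $[\tau-W,\tau+W]$. It is nondecreasing in $\tau$, it equals $V$ on $G$, and
$$\mathcal S([U-\theta-\tau]_W)=\mathcal S(V_\tau)-\tau .\tag{17}$$

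Let $V'$ be one of $V_{\pm W/4}$, and let $F'$ be the corresponding function $F$. Put $x=\mathbb E_{\mathbf A}(1/F)$ and $x'=\mathbb E_{\mathbf A}(1/F')$. Then
$$\beta|\mathcal S(V)-\mathcal S(V')|=|\log x-\log x'|\le\Big(\frac1x+\frac1{x'}\Big)\,\mathbb E_{\mathbf A}\frac{|F-F'|}{FF'} .$$
By Jensen's inequality,
$$1/x\le\mathbb E_{\mathbf A,\mathbf B}e^{\beta V}\qquad\text{and}\qquad 1/F\le\mathbb E_{\mathbf B}e^{-\beta V},\tag{18}$$
and likewise for $V'$.

By (13) and $|V'|\le5W/4$, the $L_5$ norms of $e^{\pm\beta V}$ and $e^{\pm\beta V'}$ are at most $e^{2\beta W}$. By (18), so are those of $1/x$, $1/x'$, $1/F$ and $1/F'$. As $V=V'$ on $G$, the $L_{5/2}$ norm of $F-F'$ is at most $2e^{2\beta W}\mathbb P\{G^c\}^{1/5}$. Hölder's inequality and (14) give
$$\beta\,\mathbb E|\mathcal S(V)-\mathcal S(V')|\le c\,e^{8\beta W-K/5}=c\,e^{-4.5c_1n\rho^2}\le c\,n^{-10}.$$
Since $\beta\ge1$, Markov's inequality and monotonicity in $\tau$ show that, with probability at least $1-cn^{-9}$,
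$$\sup_{|\tau|\le W/4}|\mathcal S(V_\tau)-\mathcal S(V)|\le1/n.\tag{19}$$

Next, (13) and (18) for $V^0$ give $\mathbb Ee^{\pm\beta\mathcal S(V^0)}\le e^{c_0n\rho^2}$. Hence $|\mathcal S(V^0)|\le W/8$ with probability at least $1-2n^{-10}$. In that case $|\mathcal S(V)|+1/n<W/4$.

When both events occur, (17), (19) and the monotonicity in $\tau$ of the left side of (17) imply
$$|T_n-\theta-\mathcal S(V)|\le1/n.$$
In every case this difference is at most $3+\varepsilon'+1/\rho\le cn$. This proves (16) and completes the proof of Theorem 3. ∎

## 6. Proof of Theorem 4

The lower bound applies the information inequality along a path of mixtures. For earlier bias–variance bounds based on information inequalities see Low (1995) and Derumigny and Schmidt-Hieber (2023). Constants $c,C$ now depend only on $s$ and $d$.

**Proof of (a) and (b).** Divide $[0,1]^d$ into $J$ congruent cubes. Let $\phi(x)$ be one quarter of the $s$-th power of the distance from $x$ to the boundary of its cube. Then
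$$\alpha:=\max\phi\le1/4,\qquad\alpha\asymp J^{-s/d},\qquad\int\phi^2\asymp\alpha^2.$$
For $t\in[0,1]$ and $\omega\in\{-1,1\}^J$, the function equal to $t\omega_j\phi$ on the $j$-th cube belongs to the class. Let $v_J$ be the supremum of the variance of $T_n$ over these functions.

Average $T_n$ over the $2^J$ transformations that reverse the sign of $Y$, or of $dZ$, on a set of cubes. By Minkowski's inequality the new statistic has variance at most $v_J$ under each $(t,\omega)$. Its mean $H(t)$ does not depend on $\omega$. So its variance is also at most $v_J$ under the mixture in which $\omega$ is uniform. If $I(t)$ is the Fisher information of this mixture, the Cramér–Rao inequality gives
$$\int\phi^2-2b_n\le H(1)-H(0)\le\sup_t\sqrt{v_JI(t)} .\tag{20}$$
We claim that
$$I(t)\le C\alpha^4\,(n^2/J+n^4/J^3).\tag{21}$$

In the regression model put $a_i=Y_i\phi(X_i)$. A cube containing $N$ observations contributes the factor $\frac12\prod(1+ta_i)+\frac12\prod(1-ta_i)$ to the likelihood. Its score is
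$$\sum_i\frac{a_iu_i}{1+ta_iu_i},\qquad u_i=\tanh\Big(\sum_{i'\ne i}\operatorname{artanh}(ta_{i'})\Big),$$
where the indices run over the observations in the cube. Since $|u_i|\le2(N-1)\alpha$, the score is at most $3N(N-1)\alpha^2$ in absolute value. Given the $X_i$, the scores of different cubes are independent and centered. As $N$ is binomial $(n,1/J)$, (21) follows.

In the white noise model a cube contributes the factor $e^{-t^2\nu^2/2}\cosh(t\nu\xi)$, where $\nu^2=(n/J)\int\phi^2$ and, given $\omega$, the variable $\xi$ is $N(\pm t\nu,1)$. Its score is at most $\nu^2(1+\xi^2)$ in absolute value. The cubes are independent, so $I(t)\le CJ\nu^4(1+\nu^4)$. This again gives (21).

By (20) and (21),
$$v_J\,(n^2/J+n^4/J^3)\le c\qquad\text{implies}\qquad b_n\ge cJ^{-2s/d}.$$
For (a), take $J$ to be the least $d$-th power exceeding a large constant times $n^2v$. Then $J\ge n$, and the condition holds.

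For (b), fix $\lambda>0$ and take $J\sim\lambda n$. Then $nv_J\le o(1)+18\alpha^2\to0$, so the condition holds for large $n$. Thus $\liminf n^{2s/d}b_n\ge c\lambda^{-2s/d}$, and $\lambda$ is arbitrary.

**Proof of (c).** We use the usual quadratic projection estimate (cf. Donoho and Nussbaum, 1990). Write $Z(g)=\int g\,dZ$. Let $\xi_i\in\mathbb R^J$ consist of the values $Z_i(g)$, where $g$ runs over the $L_2$-normalized indicators of the cubes. Put
$$\hat\theta_k=\frac1{k(k-1)}\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle .$$
Let $D(Q\|P)\le\gamma\le1$. For $\|g\|_2=1$, the entropy inequality gives
$$|(Q-P)Z(g)|\le\sqrt{2\gamma}\qquad\text{and}\qquad QZ(g)^2\le C.$$

Let $\bar m$ be the cubewise average of $m$, so that $\|m-\bar m\|_2^2\le CJ^{-2s/d}$. Then
$$\mathbb E_Q\hat\theta_k-Qf_P=-\|m-\bar m\|_2^2+2(Q-P)Z(\bar m-m)+\|(Q-P)\xi_1\|^2,$$
which is at most $C(J^{-2s/d}+\gamma)$ in absolute value.

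Under $Q$, the mean of $\xi_1$ has bounded norm and its covariance matrix has bounded operator norm. Hoeffding's decomposition therefore gives
$$\operatorname{Var}_Q(\hat\theta_k)\le C(1/k+J/k^2).$$
With $J\asymp k^{2d/(4s+d)}$ and $\gamma=k^{-a}$, the bias and the standard deviation are both $O(k^{-a})$. Chebyshev's inequality finishes the proof. ∎

It remains to state and prove the two lemmas.

**Lemma 5** *Let $\varphi_r$ be a nondecreasing sequence of lower semicontinuous functions on a compact space, with $\lim_r\varphi_r\ge0$. For every $\eta>0$ there is $r$ such that $\varphi_r>-\eta$ everywhere.*

**Proof** The sets $\{\varphi_r>-\eta\}$ form an increasing open cover. ∎

The second lemma is a variant, relative to $P$, of the entropic finite de Finetti theorem (cf. Berta et al., 2024). Blanc and Valiant (2025) use a related argument to compare adaptive and oblivious contamination by subsampling.

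**Lemma 6** *Let $R$ be an exchangeable distribution of $(Z_1,\dots,Z_l)$ with $D(R\|P^l)\le K$. Let $l\ge4k$, and let $R_k$ be the distribution of $(Z_1,\dots,Z_k)$. There is a random distribution $Q$ such that*
$$\mathbb ED(Q\|P)\le2K/l\qquad\text{and}\qquad D(R_k\|\mathbb EQ^k)\le4k^2K/l^2 .$$

**Proof** Let $Q_j$ be the conditional distribution of $Z_{j+1}$ given $Z_1,\dots,Z_j$, and put $d_j=\mathbb ED(Q_j\|P)$. By the chain rule, $\sum_{j<l}d_j\le K$. By exchangeability and convexity, $d_j$ is nondecreasing. Hence $d_j\le2K/l$ for $j\le l/2$.

Let $R_{j,k}$ be the conditional distribution of $(Z_{j+1},\dots,Z_{j+k})$ given $Z_1,\dots,Z_j$. All its one-dimensional marginals equal $Q_j$. Therefore
$$\mathbb ED(R_{j,k}\|Q_j^k)=\mathbb ED(R_{j,k}\|P^k)-kd_j=\sum_{i=0}^{k-1}(d_{j+i}-d_j).$$
Sum over $0\le j<\lceil l/4\rceil$. All indices are at most $l/2$, so after telescoping the total is at most $\sum_{i<k}2iK/l\le k^2K/l$. Hence one of the summands is at most $4k^2K/l^2$. Take $Q=Q_j$ for this $j$. Since $\mathbb ER_{j,k}=R_k$, the claim follows from the joint convexity of $D$. ∎
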